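# How simple a state feedback can be near the critical disturbance scaling of a symmetrically constrained linear system

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies state feedback for stabilizable linear discrete-time systems with additive disturbances. The constraint set and the disturbance set are convex, compact, and symmetric neighborhoods of the origin. The largest scaling of the disturbance set that some causal controller can tolerate is called critical. We show that the fraction $1/(1+\epsilon)$ of this scaling is tolerated by a static rational feedback whose degree is bounded in terms of $\epsilon$ and the numbers of states and inputs alone. The bound does not involve the system matrices or the sets, and it is polynomial in $1/\epsilon$ for fixed dimensions. The same feedback is globally exponentially stabilizing, and its peak-to-peak gain is within the factor $1+\epsilon$ of the optimum over all causal controllers. The result follows from a plant-independent Lipschitz bound in norms induced by the maximal controlled invariant set. Examples show that some power of $1/\epsilon$ is unavoidable in both bounds.

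## 1 Introduction

A constrained system can withstand persistent disturbances only up to a certain size. For stable autonomous linear systems, Schulze Darup, Schaich, and Cannon [16] described this size by a critical scaling factor (CSF), beyond which all robust positively invariant sets are empty. They suggested using the CSF in the design of actuators, sensors, and controllers. This paper takes up the design question for systems

$$x(k+1)=A\,x(k)+B\,u(k)+E\,d(k) \tag{1}$$

with measured state $x\in\mathbb R^n$, input $u\in\mathbb R^p$, and constraints

$$(x(k),u(k))\in\mathcal Z\quad\text{and}\quad d(k)\in\mathcal D^\alpha:=\alpha\,\mathcal D^\ast\quad\text{for every }k\in\mathbb N. \tag{2}$$

The CSF $\alpha^\ast$ is now the largest scaling for which some controller can enforce (2). Closed-form upper bounds on it were derived in [19] for separate state and input constraints. We ask how complicated a controller has to be, and how accurately it has to be implemented, in order to tolerate the scaling $\alpha^\ast/(1+\epsilon)$.

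For symmetric sets, $1/\alpha^\ast$ is the optimal peak-to-peak gain, so the question belongs to $\ell_1$-optimal control [7]. Optimal linear controllers may have arbitrarily high order even if the state is measured [8], and nonlinear controllers can outperform linear ones [18]. Designs based on invariant ellipsoids [1] have fixed complexity but optimize only an upper bound on the gain.

The closest earlier results are due to Shamma [17] and to Blanchini and Sznaier [6], who showed that static nonlinear state feedback comes arbitrarily close to the optimum. Such feedbacks are read off controlled invariant sets, usually polytopes (see also [4, 5, 10, 14]), and inherit the complexity of these sets. For polytopes, this complexity is unbounded even when the dimensions and $\epsilon$ are fixed (see Exmp. 1). For switched linear systems, the usual classes of Lyapunov functions likewise admit no complexity bound in terms of the dimension [2]. To our knowledge, no plant-independent bound on the complexity of nearly optimal feedback has been published.

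We prove such a bound for stabilizable $(A,B)$ and symmetric C-sets $\mathcal Z$ and $\mathcal D^\ast$. Let $N:=n+p$, and let $C_N$ denote a constant that depends only on $N$.

- There is a homogeneous, globally exponentially stabilizing feedback that is optimal within the factor $1+\epsilon$ for all scalings $\alpha$ at once. Its Lipschitz constant, in norms induced by the maximal controlled invariant (MCI) set, is at most $C_N\epsilon^{-8N}$ (Thm. 2).
- The guarantee persists under actuator and sensor errors whose relative size, in the same norms, depends only on $N$ and $\epsilon$.
- The same performance is achieved by a feedback $q(x)/(x^\top Px)^\ell$, where $q$ is a polynomial of degree at most $C_N\epsilon^{-8N-1}$. It is also achieved by a piecewise linear feedback with a plant-independent number of regions (Cor. 7).

These are existence results. We do not claim an efficient design algorithm.

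The difficulty is that a plant may combine fast modes, arbitrarily slow modes, and lightly damped oscillations. The margin gained per step by reducing $\alpha$ can then be arbitrarily small, and it differs between directions. We resolve this in coordinates obtained from a Riccati equation, where a fractional integral of a support function yields a Lyapunov function that is regular on all time scales simultaneously. The proof draws on three classical ideas: conjugate Lyapunov functions [9], smoothing of support functions by averaging [15, Sect. 3.4], and the use of one Lyapunov function per time scale [11].

Section 2 fixes the setting. The main theorem is stated and proved in Sect. 3, and Sect. 4 turns it into finitely parametrized feedbacks. Section 5 contains examples and lower bounds, and Sect. 6 concludes.

## 2 Definitions, Assumptions, and Preliminaries

### 2.1 Notation and set operations

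Minkowski addition is denoted by $\oplus$. A C-set is a convex compact set with the origin in its interior. A set $\mathcal Z$ is symmetric if $\mathcal Z=-\mathcal Z$. A symmetric C-set $\mathcal Z$ is the unit ball of a norm $\|\cdot\|_{\mathcal Z}$.

We regard $\mathbb C^N$ as a real Euclidean space with inner product $\langle c,y\rangle:=\operatorname{Re}(c^Hy)$, norm $|\cdot|$, and unit ball $\mathbb B$. Gradients, Hessians, orthogonality, and the operator norm $\|\cdot\|$ refer to this structure. The symbol $\partial_i$ denotes the derivative with respect to the two real components of the $i$-th coordinate. The support function of a set $\mathcal K$ is $h_{\mathcal K}(c):=\sup_{y\in\mathcal K}\langle c,y\rangle$.

Throughout, $C$ denotes positive constants that **depend only on $N=n+p$** and may change between occurrences.

### 2.2 Formal definition of the critical scaling factor

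**Definition 1.** A set $\mathcal P\subseteq\mathbb R^n$ is robust controlled invariant (RCI) for the scaling $\alpha\ge0$ if, for every $x\in\mathcal P$, there is a $u$ with $(x,u)\in\mathcal Z$ and $\{Ax+Bu\}\oplus E\mathcal D^\alpha\subseteq\mathcal P$. The CSF $\alpha^\ast$ is the supremum of all $\alpha$ for which a nonempty RCI set exists.

**Definition 2.** The MCI set $\mathcal C$ is the union of all RCI sets for $\alpha=0$. The associated set of state-input pairs is
$$\mathcal G:=\{(x,u)\in\mathcal Z\mid Ax+Bu\in\mathcal C\}.$$

Thus $\|x\|_{\mathcal C}$ is the smallest peak of $\|(x(k),u(k))\|_{\mathcal Z}$ that can be achieved from $x(0)=x$ without disturbances. The number $\|(x,u)\|_{\mathcal G}$ is the same quantity when $u(0)=u$ is prescribed.

### 2.3 Assumptions on the system matrices and constraints

**Assumption 1.** The sets $\mathcal Z\subset\mathbb R^{n+p}$ and $\mathcal D^\ast\subset\mathbb R^m$ are symmetric C-sets, $n,p\ge1$, and $E\neq0$.

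**Assumption 2.** The pair $(A,B)$ is stabilizable.

### 2.4 Known properties of controlled invariant sets

The following facts are standard (cf. [3, 5]). A short proof is included in the appendix.

**Lemma 1.** *Suppose that Assums. 1 and 2 hold.*

(i) *The sets $\mathcal C$ and $\mathcal G$ are symmetric C-sets, and $\mathcal C=[I\ \,0]\,\mathcal G$.*

(ii) *We have $0<\alpha^\ast<\infty$. For $\alpha=\alpha^\ast$, there is a nonempty, symmetric, convex, and compact set $\mathcal K\subseteq\mathcal G$ with*
$$[A\ \,B]\,\mathcal K\oplus E\mathcal D^{\alpha}\subseteq[I\ \,0]\,\mathcal K. \tag{3}$$

(iii) *For every causal controller and every initial state, the supremum of $\|(x(k),u(k))\|_{\mathcal Z}$ over all $k$ and all disturbance sequences in $\mathcal D^\alpha$ is at least $\alpha/\alpha^\ast$.*

Here, a causal controller may choose $u(k)$ as an arbitrary function of $k$, of $x(0),\dots,x(k)$, and of $d(0),\dots,d(k-1)$.

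## 3 The effect of a small margin on the feedback

### 3.1 A plant-independent Lipschitz bound

The main result states that the lower bound in Lem. 1(iii) is almost attained by a feedback whose regularity does not depend on the plant.

**Theorem 2.** *For every $N$ there is a constant $C_N\geq1$ with the following property. Suppose that Assums. 1 and 2 hold with $n+p=N$. Let $\epsilon\in(0,1]$ and $\Lambda:=C_N\,\epsilon^{-8N}$. Then there are a map $\kappa:\mathbb R^n\to\mathbb R^p$ and a number $\rho\in(0,1)$, both depending on the plant, with these properties.*

(i) *$\kappa(tx)=t\,\kappa(x)$ for all $t\in\mathbb R$ and $x\in\mathbb R^n$.*

(ii) *$\|(x-x',\,\kappa(x)-\kappa(x'))\|_{\mathcal G}\le\Lambda\,\|x-x'\|_{\mathcal C}$ for all $x,x'\in\mathbb R^n$.*

(iii) *Let $\alpha\ge0$. Consider any trajectory of (1) such that, for every $k$, we have $d(k)\in\mathcal D^\alpha$ and $u(k)=\kappa(x(k))+e(k)$ with*
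$$\|(0,e(k))\|_{\mathcal G}\le\frac{\epsilon}{C_N}\max\Big\{\|x(k)\|_{\mathcal C},\ \frac{\alpha}{\alpha^\ast}\Big\}. \tag{4}$$
*Then, for every $k$,*
$$\|(x(k),u(k))\|_{\mathcal Z}\le(1+\epsilon)\max\Big\{\frac{\alpha}{\alpha^\ast},\ \Lambda^2\rho^k\,\|x(0)\|_{\mathcal C}\Big\}. \tag{5}$$

The proof rests on four lemmas, in all of which Assums. 1 and 2 are in force. We treat the pair $z=(x,u)$ as the state. Choosing an input then means moving along the subspace $\mathcal L:=\{0\}\times\mathbb R^p$. Fix $\mathcal K$ as in Lem. 1(ii), and set
$$\mathcal W:=\{(x,u)\in\mathcal K\mid x\in E\mathcal D^{\alpha^\ast}\}.$$
This set is symmetric, convex, and compact. Since $0\in\mathcal K$, relation (3) gives $[I\ \,0]\,\mathcal W=E\mathcal D^{\alpha^\ast}$.

The first lemma, proved in the appendix, separates the time scales.

**Lemma 3.** *There is a real matrix $F$ with $[I\ \,0]\,F=[A\ \,B]$, and there are complex-linear coordinates on $\mathbb C^N\supset\mathbb R^N$, such that the following holds in these coordinates.*

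(i) *$F=O+\Gamma M$, where $O$ is diagonal and unitary, $\|M\|\le C$, and $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_N)$ with $1\ge\gamma_1\ge\dots\ge\gamma_N>0$.*

(ii) *$F\mathcal S\oplus\Gamma\mathbb B\subseteq\mathcal S$ for a symmetric C-set $\mathcal S$ with $\mathbb B\subseteq\mathcal S\subseteq C\,\mathbb B$.*

(iii) *$|\Gamma^{-1}b|\le C|b|$ for every $b\in\mathcal L$.*

(iv) *$C^{-1}|z|\le\|z\|_{\mathcal G}\le C|z|$ for every state-input pair $z$.*

(v) *$F\mathcal K\oplus\mathcal W\subseteq\mathcal K\oplus\mathcal U$ for a centered ball $\mathcal U$ of $\mathcal L$, and $\mathcal U,\mathcal W\subseteq C\,\Gamma\mathbb B$.*

We use these coordinates for the rest of Sect. 3 and call a vector real if it belongs to the original space $\mathbb R^N$. The rates $\gamma_i$ and their ratios can be arbitrarily small, so no constant may depend on them.

Let $\delta>0$ be sufficiently small in terms of $N$ only, and put $\nu:=\delta^2$. Let $\Gamma_j$ be the diagonal matrix with entries $\min\{\gamma_i,\gamma_j\}$, $i=1,\dots,N$. For $c\in\mathbb C^N$, write $r:=|\Gamma c|$ and $s_j:=|\Gamma_jc|$. Comparing diagonal entries gives
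$$\gamma_j\,r\le s_j\le r\qquad\text{and}\qquad s_j\ge\min\{1,\gamma_j/\gamma_i\}\,s_i. \tag{6}$$
We define
$$\psi_j(c):=\frac{\delta\,s_j^{1+\nu}}{(1+\nu)\,\gamma_j}\qquad\text{and, for }c\ne0,\qquad D(c):=\operatorname{diag}\big(\gamma_1s_1^{\nu-1},\dots,\gamma_Ns_N^{\nu-1}\big).$$
The second lemma is the central step. It replaces $h_{\mathcal K}$ by a regular function of slightly higher degree.

**Lemma 4.** *There is an even convex function $\Phi_0\ge0$, positively homogeneous of degree $1+\nu$, such that $\Phi:=\Phi_0+\sum_j\psi_j$ is twice continuously differentiable away from the origin and satisfies*

(i) *$\nabla\Phi(c)\in r^\nu\,(\mathcal K\oplus C\delta\,\mathbb B)$,*

(ii) *$\Phi(F^Hc)-\Phi(c)\le-r^\nu\,(h_{\mathcal W}(c)+2\delta r)$ if $c\perp\mathcal L$,*

(iii) *$|\Phi(O^Hc)-\Phi(c)|\le C\delta^{-2N^2}r^{1+\nu}$,*

(iv) *$\nabla^2\Phi(c)\succeq\delta^3D(c)$ and $\|\nabla^2\Phi(c)\,D(c)^{-1}\|\le C/\delta$ if $c\neq0$.*

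The function $\Phi$ is differentiable, strictly convex, and superlinear. Hence its conjugate
$$V(y):=\max_c\ \langle c,y\rangle-\Phi(c)$$
has the same three properties, and $\nabla V$ is the inverse of $\nabla\Phi$ [13, Sect. 26]. Moreover, $V$ is even and positively homogeneous of degree $1+1/\nu$. The feedback will be given by
$$\Pi(v):=\arg\min\{V(y)\mid y-v\in\mathcal L\}.$$
Note that $\Pi(tv)=t\,\Pi(v)$ for $t\in\mathbb R$ and $\Pi(v+b)=\Pi(v)$ for $b\in\mathcal L$.

**Lemma 5.** *There is a number $\Lambda_0=C\delta^{-8N}\geq 1$ such that $\Pi$ is $\Lambda_0$-Lipschitz and $|\Gamma\,\nabla V(y)|^\nu\le\Lambda_0|y|$ for all $y$.*

The sublevel sets of $V$ may be far too wide in the fast coordinates. The last lemma supplies a tight invariant set.

**Lemma 6.** *There are a number $\rho\in(0,1)$ and a set $\mathcal Y$, star-shaped with respect to the origin, such that*
$$\Lambda_0^{-1}\mathbb B\subseteq\mathcal Y\subseteq(1+\delta)(\mathcal K\oplus C\delta\,\mathbb B)\qquad\text{and}\qquad\Pi(F\mathcal Y\oplus\mathcal W\oplus\delta\,\Gamma\mathbb B)\subseteq\rho\,\mathcal Y.$$

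### 3.2 Proofs

*Proof of Lem. 4.* We create a margin, average twice, and finally add the functions $\psi_j$.

*Step 1: a margin.* Let $a\ge1$ be a constant to be fixed in Step 4, and assume $a\delta\le1$. Until $a$ is fixed, the constants $C$ do not depend on it. Let $h_1$ be the support function of $\mathcal K\oplus a\delta\mathcal S$. By Lem. 3(ii) and (v),
$$h_1(F^Hc)-h_1(c)\le g(c):=h_{\mathcal U}(c)-h_{\mathcal W}(c)-a\delta r. \tag{7}$$
The function $h_1$ is $C$-Lipschitz, and $|g(c)-g(c')|\le C|\Gamma(c-c')|$. Since $F^Hc-O^Hc=M^H\Gamma c$, we also have
$$\omega_1(c):=h_1(O^Hc)-h_1(c)\le Cr.$$

*Step 2: averaging over matrices.* Equip the complex $N\times N$ matrices with the submultiplicative norm
$$\|X\|_\Gamma:=\max\{\|X\|,\ \|\Gamma X\Gamma^{-1}\|\}.$$
Let $\mathcal N(t)$ be the ball of radius $t$ around $I$ in this norm. Its volume is proportional to $t^{2N^2}$. Let $X$ be uniformly distributed on $\mathcal N(\delta)$, and put
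$$h(c):=\mathbb E\,h_1(Xc).$$
This is the support function of a symmetric set $\mathcal K'\subseteq\mathcal K\oplus a\delta\mathcal S\oplus C\delta\mathbb B$. We establish three estimates for $h$.

First, $O^HXO$ has the same distribution as $X$, and
$$|O^HXO\,F^Hc-F^HXc|=|O^HXO\,M^H\Gamma c-M^H\Gamma Xc|\le C\delta r.$$
Applying (7) at $Xc$ and using $|\Gamma(Xc-c)|\le\delta r$, we obtain
$$h(F^Hc)-h(c)\le g(c)+C\delta r. \tag{8}$$

Second, the same symmetry gives $\omega(c):=h(O^Hc)-h(c)=\mathbb E\,\omega_1(Xc)$. The ball $\{\|X\|_\Gamma\le2\}$ is invariant under $X\mapsto O^HX$, so $\omega_1(Xc)$ has mean zero over this ball. It is also bounded above by $Cr$ there. Hence the mean of $|\omega_1(Xc)|$ over the ball is at most $Cr$. Since $\mathcal N(\delta)$ fills the fraction $(\delta/2)^{2N^2}$ of the ball,
$$-C\delta^{-2N^2}r\le\omega(c)\le Cr. \tag{9}$$

Third, let $c\ne0$. Then $Xc$ has a density, so $h$ is differentiable at $c$ with $\nabla h(c)=\mathbb E\,X^H\nabla h_1(Xc)$. Let $Z$ be a matrix with $\tau:=\|Z\|_\Gamma\le\delta/8$. The matrix $X':=X(I+Z)$ is uniformly distributed on a set between $\mathcal N(\delta-4\tau)$ and $\mathcal N(\delta+4\tau)$. The distributions of $X'$ and $X$ therefore differ by at most $C\tau/\delta$ in total variation. From
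$$(I+Z)^H\nabla h(c+Zc)=\mathbb E\,X'^H\nabla h_1(X'c)$$
we infer $|\nabla h(c+Zc)-\nabla h(c)|\le C\tau/\delta$. A vector $v$ supported on the $i$-th coordinate equals $Zc$ for $Z=v\,(\Gamma_i^2c)^H/s_i^2$, and this matrix satisfies $\|Z\|_\Gamma\le\gamma_i|v|/s_i$. Thus $\nabla h$ is locally Lipschitz away from the origin, and almost everywhere
$$\|\partial_i\nabla h(c)\|\le\frac{C\gamma_i}{\delta\,s_i}. \tag{10}$$

*Step 3: averaging over scales.* Let $\xi$ be a random vector with a fixed smooth radial density supported in $\mathbb B$. With $d\mu(t):=\nu t^{\nu-1}dt$, define
$$H_t(c):=\mathbb E\big[h(c+t\Gamma^{-1}\xi)-h(t\Gamma^{-1}\xi)\big],\qquad\Phi_0(c):=\int_0^\infty H_t(c)\,d\mu(t).$$
For $\nu\le1/2$ and every $r>0$,
$$\mu([0,r])=r^\nu\qquad\text{and}\qquad\int_0^rt\,d\mu+\int_r^\infty\frac{r^2}{t}\,d\mu\le3\nu\,r^{1+\nu}. \tag{11}$$

Each $H_t$ is smooth, even, and convex, with $H_t(0)=0$ and $\nabla H_t\in\mathcal K'$. Differentiating the density of $\xi$ gives the first of the bounds
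$$\|\partial_i\nabla H_t(c)\|\le C\gamma_i/t\qquad\text{and}\qquad|\nabla H_t(c)|\le Cr/t. \tag{12}$$
The second follows from the first, because $\nabla H_t(0)=0$. Hence the integral defining $\Phi_0$ converges. It is homogeneous of degree $1+\nu$ because $H_t(\lambda c)=\lambda H_{t/\lambda}(c)$ for $\lambda>0$. Splitting the integral at $t=r$ yields
$$\nabla\Phi_0(c)\in r^\nu(\mathcal K'\oplus C\nu\mathbb B). \tag{13}$$

For $t\le s_i/2$, we have $|\Gamma_i(c+t\Gamma^{-1}\xi)|\ge s_i/2$, so (10) also holds with $H_t$ in place of $h$. For $t>s_i/2$, we use (12). By dominated convergence, $\Phi_0$ is twice continuously differentiable away from the origin, and
$$\|\partial_i\nabla\Phi_0(c)\|\le C\delta^{-1}\gamma_i\,s_i^{\nu-1}. \tag{14}$$

We turn to the effect of $F$ and $O$. Let $t\le r$ first. The vector $O^H\xi$ has the same distribution as $\xi$, and $(F^H-O^H)\Gamma^{-1}\xi=M^H\xi$ is bounded by $C$. Applying (8) and (9) at $c+t\Gamma^{-1}\xi$ gives
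$$H_t(F^Hc)-H_t(c)\le g(c)+C\delta r+Ct,\qquad|H_t(O^Hc)-H_t(c)|\le C\delta^{-2N^2}r.$$

Now let $t\ge r$. We have
$$H_t(O^Hc)-H_t(c)=t\,f(\Gamma c/t),\qquad f(\zeta):=\mathbb E\,\omega(\Gamma^{-1}(\zeta+\xi)).$$
On $2\mathbb B$, the function $\omega(\Gamma^{-1}\,\cdot\,)$ has integral zero and is bounded above by $C$, according to (9). Its $L^1$-norm on $2\mathbb B$ is thus at most $C$, and so the second derivatives of $f$ are bounded by $C$ on $\mathbb B$. Since $f$ is even and $f(0)=0$, we get
$$|H_t(O^Hc)-H_t(c)|\le Cr^2/t.$$
The segment from $O^Hc$ to $F^Hc$ has length at most $Cr$, and $|\Gamma\,\cdot\,|\le Cr$ on it. By (12), the last estimate therefore also holds with $F$ in place of $O$.

Integrating over both ranges of $t$, and using (11) and $\nu\le\delta$, we find
$$\Phi_0(F^Hc)-\Phi_0(c)\le r^\nu\big(g(c)+C\delta r\big),\qquad|\Phi_0(O^Hc)-\Phi_0(c)|\le C\delta^{-2N^2}r^{1+\nu}. \tag{15}$$

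*Step 4: adding the $\psi_j$.* Each $\psi_j$ is invariant under $O^H$ and satisfies $|\nabla\psi_j(c)|\le\delta r^\nu$. Integration along the segment just used gives $\psi_j(F^Hc)-\psi_j(c)\le C\delta r^{1+\nu}$. Hence (15) holds for $\Phi$ as well. We now fix $a$ so that it exceeds the constant in the first of these two inequalities by $2$. Since $h_{\mathcal U}(c)=0$ for $c\perp\mathcal L$, statements (ii) and (iii) follow. Statement (i) follows from (13).

Finally,
$$\nabla^2\psi_j=\delta\gamma_j^{-1}s_j^{\nu-1}\,\Gamma_jT_j\Gamma_j$$
for a symmetric operator $T_j$ with $\nu I\preceq T_j\preceq I$. Summing over $j$ gives $\nabla^2\Phi\succeq\delta\nu D=\delta^3D$. By (6), we also have
$$\|\partial_i\nabla\psi_j\|\le\delta\min\{\gamma_i,\gamma_j\}\,s_j^{\nu-1}\le\delta\,\gamma_is_i^{\nu-1}.$$
Together with (14), this proves (iv). ∎

*Proof of Lem. 5.* Let $y\ne0$ and $c:=\nabla V(y)$. Write $G:=\nabla^2\Phi(c)$, $D:=D(c)$, and $J:=GD^{-1}$. The real $2N\times2N$ matrix $J$ is similar to the symmetric matrix $D^{-1/2}GD^{-1/2}$. By Lem. 4(iv), its eigenvalues lie in $[\delta^3,C/\delta]$. Consequently,
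$$G\preceq\frac C\delta\,D\qquad\text{and}\qquad\|J^{-1}\|\le\frac{\|J\|^{2N-1}}{\det J}\le C\delta^{1-8N}. \tag{16}$$
Euler's identity $Gc=\nu y$ gives $Dc=\nu J^{-1}y$. Since $|Dc|\ge r^\nu$ by (6), the second claim follows.

The point $y=\Pi(v)$ is characterized by $y-v\in\mathcal L$ and $\nabla V(y)\perp\mathcal L$. If $v\notin\mathcal L$, then $y\ne0$ and $\nabla^2V(y)=G^{-1}\succ0$. By the implicit function theorem, $\Pi$ is continuously differentiable near $v$. Its derivative in a direction $v'$ has the form $v'+b$, where $b\in\mathcal L$ and $G^{-1}(v'+b)\perp\mathcal L$.

By (6), the $i$-th diagonal entry of $D^{-1}$ lies between $r^{1-\nu}$ and $r^{1-\nu}/\gamma_i$. Using (16), the identity $G^{-1}=D^{-1}J^{-1}$, and Lem. 3(iii), we obtain
$$\frac\delta C\,r^{1-\nu}|b|^2\le\langle b,G^{-1}b\rangle=-\langle D^{-1}b,J^{-1}v'\rangle\le C\,r^{1-\nu}\,|b|\,\|J^{-1}\|\,|v'|.$$
Thus $|b|\le C\delta^{-8N}|v'|$, which bounds the derivative of $\Pi$ outside $\mathcal L$. By homogeneity and invariance along $\mathcal L$, the map $\Pi$ vanishes on $\mathcal L$ and is continuous there. A segment that is not contained in $\mathcal L$ meets $\mathcal L$ at most once, so the Lipschitz bound holds globally. ∎

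*Proof of Lem. 6.* For $j=0,\dots,N$, let
$$V_j(y):=\max\{\langle c,y\rangle-\Phi(c)\mid c_1=\dots=c_j=0\}.$$
Denote the maximizer by $c^j$, and put $r_j:=|\Gamma c^j|$. Then $V=V_0\ge V_1\ge\dots\ge V_N=0$ and $r_N=0$. For $j\geq1$, the function
$$\Delta_j(y):=\gamma_j\,(V(y)-V_j(y))$$
is nonnegative and positively homogeneous of degree $1+1/\nu$.

*Step 1: two-sided bounds.* We claim that, for a constant $C_1\ge1$ depending only on $N$,
$$\delta\,r_{j-1}^\nu\Big(\frac\nu2\,r_{j-1}-r_j\Big)\le\Delta_j(y)\le C_1\,r_0^{1+\nu}. \tag{17}$$
For the upper bound, let $c'$ arise from $c^0$ by setting the first $j$ coordinates to zero. Then
$$V(y)-V_j(y)\le\langle c^0-c',y\rangle+\Phi(c')-\Phi(c^0).$$
Here $|c^0-c'|\le r_0/\gamma_j$ and $y=\nabla\Phi(c^0)$. By Lem. 4(i), we have $|\nabla\Phi|\le Cr_0^\nu$ on the segment from $c^0$ to $c'$. The upper bound follows.

For the lower bound, optimality of $c^{j-1}$ gives
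$$V_{j-1}(y)-V_j(y)=\Phi(c^j)-\Phi(c^{j-1})-\langle\nabla\Phi(c^{j-1}),c^j-c^{j-1}\rangle.$$
Since $\Phi-\psi_j$ is convex, the right-hand side does not increase when $\Phi$ is replaced by $\psi_j$. The matrices $\Gamma_j$ and $\Gamma$ agree on $c^{j-1}$ and on $c^j$. By the Cauchy-Schwarz inequality, the resulting expression is at least
$$\frac{\delta}{\gamma_j}\Big(\frac{\nu}{1+\nu}\,r_{j-1}^{1+\nu}-r_{j-1}^\nu\,r_j\Big).$$
Since $V\ge V_{j-1}$, this proves (17).

*Step 2: the set.* Put $\Theta:=\delta^{-5N^2}$ and $R_N:=1$. For $j=N,\dots,1$, define
$$\theta_j:=\frac{4C_1\Theta R_j^2}{\delta},\qquad R_{j-1}:=\frac2\nu\Big(R_j+\frac{\theta_j}\delta\Big).$$
The set
$$\mathcal Y:=\{y\mid\Delta_j(y)\le\theta_j\text{ for }j=1,\dots,N\}$$
is star-shaped. For $y\in\mathcal Y$, the lower bound in (17) and downward induction give $r_j\le R_j$ for all $j$.

We have $R_0\le\delta^{-C}$ and $\nu=\delta^2$. Hence $R_0^\nu\le1+\delta$ for small $\delta$, and Lem. 4(i) yields the outer bound on $\mathcal Y$. If $|y|\le\Lambda_0^{-1}$, then $r_0\le1$ by Lem. 5. Thus $\Delta_j(y)\le C_1\le\theta_j$, which is the inner bound.

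*Step 3: contraction.* Let $y\in\mathcal Y$, let $v\in\{Fy\}\oplus\mathcal W\oplus\delta\Gamma\mathbb B$, and put
$$y^+:=\Pi(v),\qquad c:=\nabla V(y^+),\qquad r:=|\Gamma c|.$$
Since $c\perp\mathcal L$,
$$V(y^+)=\langle c,v\rangle-\Phi(c)\le V(y)+\Phi(F^Hc)-\Phi(c)+h_{\mathcal W}(c)+\delta r.$$
Lemma 4(ii) and $h_{\mathcal W}\ge0$ therefore imply
$$V(y^+)\le V(y)-\delta\,r^{1+\nu}\qquad\text{if }r\ge1. \tag{18}$$

Next, $|y|\le C$ gives $v-Oy\in C\,\Gamma\mathbb B$. The vector $y^+-v\in\mathcal L$ has norm at most $C\Lambda_0$ by Lem. 5. With Lem. 3(iii), we get $|\Gamma^{-1}(y^+-Oy)|\le C\Lambda_0$.

Let $c^j$ be the maximizer belonging to $y$, and use $Oc^j$ as a candidate in the definition of $V_j(y^+)$. Lemma 4(iii) gives
$$V_j(y^+)\ge V_j(y)-C\Lambda_0R_j-C\delta^{-2N^2}R_j^{1+\nu}\ge V_j(y)-\Theta R_j^2. \tag{19}$$
The last inequality holds for small $\delta$, because $N\ge2$ implies $8N<5N^2$.

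Now fix $j$. If $\delta r^{1+\nu}\le2\Theta R_j^2$, then (17) gives $\Delta_j(y^+)\le\theta_j/2$. Otherwise $r\ge1$, and (18) and (19) give
$$\Delta_j(y^+)\le\Delta_j(y)-\gamma_j\Theta R_j^2\le\theta_j-\gamma_j.$$
In both cases, $\Delta_j(y^+)\le\rho^{1+1/\nu}\theta_j$ for some $\rho\in(0,1)$ that is independent of $y$, $v$, and $j$. Hence $y^+\in\rho\mathcal Y$. ∎

*Proof of Thm. 2.* Take $\delta:=\epsilon/C$ with a sufficiently large $C$. Since $\Pi$ moves points only along $\mathcal L$ and is constant along $\mathcal L$, the equation $\Pi(x,u)=(x,\kappa(x))$ defines a map $\kappa:\mathbb R^n\to\mathbb R^p$.

Statement (i). This is the homogeneity of $\Pi$.

Statement (ii). By Lem. 1(i), there is a $u$ with $\|(x-x',u)\|_{\mathcal G}=\|x-x'\|_{\mathcal C}$. Apply Lem. 5 to the points $(x,u)$ and $(x',0)$, and use Lem. 3(iv).

Statement (iii). Write $z_k:=(x(k),u(k))$, $y_k:=\Pi(z_k)$, and $b_k:=(0,e(k))$, so that $z_k=y_k+b_k$. Let $\beta_k$ denote the maximum in (5). We show by induction that $y_k\in\beta_k\mathcal Y$.

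For $k=0$ and large $C_N$, this follows from $|y_0|\le C\Lambda_0\|x(0)\|_{\mathcal C}$ and $\Lambda_0^{-1}\mathbb B\subseteq\mathcal Y$. Suppose that it holds for some $k$. Then $\|x(k)\|_{\mathcal C}\le\|y_k\|_{\mathcal G}\le C\beta_k$. For large $C_N$, condition (4) and Lem. 3 give
$$|b_k|\le\delta\beta_k\qquad\text{and}\qquad|\Gamma^{-1}Fb_k|\le|\Gamma^{-1}b_k|+|Mb_k|\le\delta\beta_k.$$
Choose $w_k\in(\alpha/\alpha^\ast)\mathcal W\subseteq\beta_k\mathcal W$ with state component $Ed(k)$. Then $z_{k+1}-Fz_k-w_k\in\mathcal L$. By Lem. 6 and homogeneity,
$$y_{k+1}=\Pi(Fy_k+w_k+Fb_k)\in\rho\beta_k\mathcal Y\subseteq\beta_{k+1}\mathcal Y,$$
which completes the induction.

It follows that $z_k\in\beta_k\big((1+\delta)\mathcal K\oplus C\delta\mathbb B\big)$. Since $z_k$ and $\mathcal K$ are real, so is the summand from the ball. With $\mathcal K\subseteq\mathcal G\subseteq\mathcal Z$ and Lem. 3(iv), we conclude that $\|z_k\|_{\mathcal Z}\le(1+C\delta)\beta_k\le(1+\epsilon)\beta_k$. ∎

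### 3.3 Consequences

With $e=0$, estimate (5) shows that $\kappa$ is globally exponentially stabilizing. From $x(0)=0$, it satisfies the constraints for every $\alpha\le\alpha^\ast/(1+\epsilon)$, and it does not need to know $\alpha$. By homogeneity, the states reachable from the origin scale linearly with $\alpha$, just as for linear systems [16, Lem. 7]. The nonlinear closed loop thus has a CSF of its own, which lies in $[\alpha^\ast/(1+\epsilon),\,\alpha^\ast]$.

Condition (4) is a specification for the actuator. It also yields one for the sensor. If $u=\kappa(x+v)$ with a measurement error $v$, then statement (ii) gives
$$\|(0,\kappa(x+v)-\kappa(x))\|_{\mathcal G}\le(\Lambda+1)\,\|(v,0)\|_{\mathcal G}.$$
Hence (5) remains valid whenever $\|(v(k),0)\|_{\mathcal G}\le C^{-1}\epsilon^{8N+1}\max\{\|x(k)\|_{\mathcal C},\alpha/\alpha^\ast\}$ for all $k$. In a sufficiently slow plant, the admissible measurement error can therefore exceed the motion of the state in one step by an arbitrary factor.

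## 4 Implementation of the feedback

A Lipschitz bound combined with an error tolerance allows us to replace $\kappa$ by functions with finitely many parameters. We use Jackson's theorem in the following form [12]: a $\Lambda$-Lipschitz function on $[-1,1]^n$ is uniformly within $C\Lambda/\ell$ of a polynomial of degree at most $\ell$.

**Corollary 7.** *Suppose that Assums. 1 and 2 hold, and let $\epsilon\in(0,1]$.*

(i) *There are a matrix $P\succ0$ and a homogeneous polynomial map $q$ of degree $2\ell+1\le C\epsilon^{-8N-1}$ such that the feedback*
$$u=\frac{q(x)}{(x^\top Px)^\ell}\qquad(u=0\text{ for }x=0)$$
*guarantees (5) for every $\alpha\ge0$ and every $x(0)$. It can be chosen in the form $u=Kx+T_2\,\hat\varphi(T_1x)$ with matrices $K,T_1,T_2$, where $\hat\varphi$ belongs to a finite list of maps that depends only on $n$, $p$, and $\epsilon$.*

(ii) *The same guarantee is achieved by a continuous feedback that is linear on each of at most $C\epsilon^{-(8N+1)(n-1)}$ simplicial cones.*

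(iii) *There is a polynomial feedback of degree at most $C\epsilon^{-8N-1}$ that enforces (2) for $\alpha=\alpha^\ast/(1+\epsilon)$ and $x(0)=0$.*

*Proof.* By Lem. 3(iv), there is a Euclidean norm on $\mathbb R^N$ within a factor $C$ of $\|\cdot\|_{\mathcal G}$. Define $K$ by requiring $(x,Kx)$ to be orthogonal to $\mathcal L$ in this norm. The length of $(x,Kx)$ is then within a factor $C$ of $\|x\|_{\mathcal C}$. Choose invertible $T_1$ and $T_2$ such that this length equals $\|T_1x\|_2$ and the length of $(0,u)$ equals $\|T_2^{-1}u\|_2$.

Write $\kappa(x)=Kx+T_2\,\varphi(T_1x)$. By Thm. 2, the map $\varphi$ is odd, homogeneous, and $C\Lambda$-Lipschitz with respect to $\|\cdot\|_2$. Condition (4) is met if $\varphi$ is replaced by any $\hat\varphi$ with
$$\|\hat\varphi(\xi)-\varphi(\xi)\|_2\le C^{-1}\epsilon\,\max\{\|\xi\|_2,\ \alpha/\alpha^\ast\}. \tag{20}$$

Statement (i). Approximate $\varphi$ on the unit ball within $\epsilon/(2C)$, with $C$ as in (20), by a polynomial of degree at most $2\ell+1$. By Jackson's theorem, a degree of order $\Lambda/\epsilon$ suffices. Passing to the odd part does not increase the error. The resulting polynomial lies in a bounded subset of a finite-dimensional space, both determined by $n$, $p$, and $\epsilon$. We may thus round it to a fixed finite net of odd polynomials, with an additional error of at most $\epsilon/(2C)$.

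Multiplying its homogeneous parts by powers of $\|\xi\|_2^2$ produces a homogeneous polynomial $q_0$ of degree $2\ell+1$ with the same values on the unit sphere. The map $\hat\varphi(\xi):=q_0(\xi)/\|\xi\|_2^{2\ell}$ satisfies (20) by homogeneity. The claim follows with $P:=T_1^\top T_1$.

Statement (ii). Triangulate the boundary of $[-1,1]^n$ with mesh size $\epsilon/(C\Lambda)$, using at most $C(\Lambda/\epsilon)^{n-1}$ simplices. Interpolate $\varphi$ at the vertices and extend linearly on the cones over the simplices. The result satisfies (20).

Statement (iii). Here $\alpha/\alpha^\ast\ge1/2$. Jackson's theorem therefore provides a polynomial of the stated degree that satisfies (20) on $T_1\mathcal C$, a set of radius at most $C$. Use the resulting feedback on $\mathcal C$ and use $\kappa$ elsewhere. By (5), all trajectories from the origin satisfy the constraints. The states they visit form an RCI set and hence lie in $\mathcal C$. So only the polynomial is ever evaluated. ∎

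## 5 Examples

### 5.1 Polytopic invariant sets have unbounded complexity

Corollary 7(ii) cannot be obtained by the usual route of triangulating a polytopic RCI set.

**Example 1.** Let $R$ be a planar rotation by an irrational multiple of $\pi$, and let $t\in(0,1/2]$. Consider $A=(1-t)R$, $B=tI_2$, and $E=2tI_2$. Let $\mathcal D^\ast$ be the unit disc and $\mathcal Z=\mathcal D^\ast\times\mathcal D^\ast$. The feedback $u=-Rx$ shows that $\alpha^\ast\ge1$.

Every nonempty convex compact RCI set $\mathcal P$ satisfies
$$(1-t)R\,\mathcal P\oplus2t\alpha\,\mathcal D^\ast\subseteq\mathcal P\oplus t\,\mathcal D^\ast.$$
Averaging support functions over the unit circle shows that the mean of $h_{\mathcal P}$ is at least $2\alpha-1$. Since $\mathcal P\subseteq\mathcal D^\ast$, we get $\alpha^\ast=1$.

Now fix $\alpha=3/4$, and suppose that RCI polygons with a bounded number of vertices exist along a sequence $t\to0$. A subsequence converges to a possibly degenerate polygon $\mathcal P_0$ with $R\mathcal P_0\subseteq\mathcal P_0$ and mean support at least $1/2$. These two properties force $\mathcal P_0$ to be a disc of positive radius, a contradiction.

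### 5.2 The dependence on the margin is necessary

The next two examples show that both bounds must grow at least like a power of $1/\epsilon$. In particular, neither has a plant-independent analogue at the critical scaling itself.

**Example 2.** Let $\epsilon\in(0,1]$ and consider
$$x_1(k+1)=d_1(k),\qquad x_2(k+1)=x_2(k)+\epsilon\,(u(k)+d_2(k))$$
with $\mathcal D^\ast=[-1,1]^2$ and $\mathcal Z=\{|x_1|+|x_2|\le1,\ |u|\le1\}$. Here $\|x\|_{\mathcal C}=|x_1|+|x_2|$. The feedback $u=-x_2/\epsilon$ shows that $\alpha^\ast\ge1/(1+\epsilon)$.

Suppose that a feedback with $|\kappa(x)|\le\Lambda\|x\|_{\mathcal C}$ achieves (5) for $x(0)=0$ and $\alpha=1$. Then $|x_1|+|x_2|\le(1+\epsilon)^2\le1+3\epsilon$ at all times. The value $d_1(k-1)=1$ can always occur and does not affect $x_2(k)$, so $|x_2(k)|\le3\epsilon$. Under the constant disturbance $d=(0,1)$, we thus have $|u|\le3\epsilon\Lambda$. Since $x_2$ must remain bounded, $\Lambda\ge1/(3\epsilon)$.

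**Example 3.** Let $\ell\ge3$ be odd, $n=2$, $p=1$, $A=0$, $B=0$, and $E=I_2$. Let $\mathcal D^\ast$ be the unit disc and
$$\mathcal Z=\operatorname{conv}\{(\cos\vartheta,\sin\vartheta,\cos\ell\vartheta)\mid\vartheta\in\mathbb R\}.$$
Then $\alpha^\ast=1$. Let $x^j$ be the unit vector with angle $j\pi/\ell$. The inequality $1-\cos\ell\vartheta\le\ell^2(1-\cos\vartheta)$ implies
$$\ell^2\,(x^j)^\top x-(-1)^ju\le\ell^2-1\qquad\text{for }(x,u)\in\mathcal Z.$$
A static feedback that achieves (5) has $(x^j,\kappa(x^j))\in(1+\epsilon)\mathcal Z$. Hence $(-1)^j\kappa(x^j)\ge1-\epsilon(\ell^2-1)$, which is positive for $\epsilon=\ell^{-2}$. The feedback therefore changes sign $2\ell$ times along the unit circle, and the polynomial $q$ in Cor. 7(i) must have degree at least $\ell=\epsilon^{-1/2}$.

## 6 Conclusion

For stabilizable discrete-time linear systems with measured state and symmetric C-sets, the complexity of a nearly optimal feedback can be bounded by the dimensions and the relative distance to the critical scaling. Slow modes, light damping, and the shapes of the sets do not enter this bound. This holds for the degree of a rational feedback and for the number of regions of a piecewise linear one. In the norms induced by the MCI set, it also holds for the Lipschitz constant and for the required accuracy of actuators and sensors.

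Several questions remain open. The constants $C_N$ are large, and the exponents in Thm. 2 and Cor. 7 do not match the lower bounds of Sect. 5. The construction starts from an RCI set at the critical scaling and does not provide a fast design method. Constraint satisfaction is guaranteed for initial states in a neighborhood of the origin, which need not approximate the maximal RCI set. Asymmetric sets and output feedback are not covered.

## References

[1] J. Abedor, K. Nagpal, and K. Poolla. A linear matrix inequality approach to peak-to-peak gain minimization. *Int. J. Robust Nonlinear Control*, 6:899–927, 1996.

[2] A. A. Ahmadi and R. M. Jungers. Lower bounds on complexity of Lyapunov functions for switched linear systems. *Nonlinear Analysis: Hybrid Systems*, 21:118–129, 2016.

[3] D. P. Bertsekas. Infinite-time reachability of state-space regions by using feedback control. *IEEE Trans. Autom. Control*, 17(5):604–613, 1972.

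[4] F. Blanchini and S. Miani. A new class of universal Lyapunov functions for the control of uncertain linear systems. *IEEE Trans. Autom. Control*, 44(3):641–647, 1999.

[5] F. Blanchini and S. Miani. *Set-Theoretic Methods in Control*. Birkhäuser, 2008.

[6] F. Blanchini and M. Sznaier. Persistent disturbance rejection via static-state feedback. *IEEE Trans. Autom. Control*, 40(6):1127–1131, 1995.

[7] M. A. Dahleh and J. B. Pearson. $\ell^1$-optimal feedback controllers for MIMO discrete-time systems. *IEEE Trans. Autom. Control*, 32(4):314–322, 1987.

[8] I. J. Diaz-Bobillo and M. A. Dahleh. State feedback $\ell_1$-optimal controllers can be dynamic. *Systems & Control Letters*, 19(2):87–93, 1992.

[9] R. Goebel, A. R. Teel, T. Hu, and Z. Lin. Conjugate convex Lyapunov functions for dual linear differential inclusions. *IEEE Trans. Autom. Control*, 51(4):661–666, 2006.

[10] B. Houska, M. A. Müller, and M. E. Villanueva. Polyhedral control design: Theory and methods. arXiv:2412.13082, 2024.

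[11] P. Kokotović, H. K. Khalil, and J. O'Reilly. *Singular Perturbation Methods in Control: Analysis and Design*. Academic Press, 1986.

[12] D. J. Newman and H. S. Shapiro. Jackson's theorem in higher dimensions. In *On Approximation Theory*, pages 208–219. Birkhäuser, 1964.

[13] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[14] M. Rungger and P. Tabuada. Computing robust controlled invariant sets of linear systems. *IEEE Trans. Autom. Control*, 62(7):3665–3670, 2017.

[15] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*. Cambridge University Press, second edition, 2014.

[16] M. Schulze Darup, R. M. Schaich, and M. Cannon. How scaling of the disturbance set affects robust positively invariant sets for linear systems. arXiv:1606.01005, 2016.

[17] J. S. Shamma. Optimization of the $\ell^\infty$-induced norm under full state feedback. *IEEE Trans. Autom. Control*, 41(4):533–544, 1996.

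[18] A. A. Stoorvogel. Nonlinear $L_1$ optimal controllers for linear systems. *IEEE Trans. Autom. Control*, 40(4):694–696, 1995.

[19] P. Trodden, J. M. Maestre, and H. Ishii. On the limits of robust control under adversarial disturbances. arXiv:2507.03630, 2025.

## A Supplementary proofs

*Proof of Lem. 1.* The RCI sets for $\alpha$ are exactly the projections $[I\ \,0]\mathcal K$ of sets $\mathcal K\subseteq\mathcal Z$ that satisfy (3). This class of sets $\mathcal K$ is closed under unions, reflection in the origin, and closed convex hulls. Its largest member for $\alpha=0$ is $\mathcal G$. Hence $\mathcal G$ and $\mathcal C=[I\ \,0]\mathcal G$ are symmetric, convex, and compact.

A stabilizing linear feedback yields a small ellipsoid that is RCI for small $\alpha>0$. Thus $\mathcal C$ and $\mathcal G$ contain the origin in their interiors, and $\alpha^\ast>0$. Since $E\ne0$ and $\mathcal Z$ is bounded, $\alpha^\ast$ is finite.

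Take nonempty, symmetric, convex, and compact solutions of (3) along a sequence $\alpha\to\alpha^\ast$. By the Blaschke selection theorem, a subsequence converges to a solution $\mathcal K$ for $\alpha^\ast$. It also solves (3) for $\alpha=0$, so $\mathcal K\subseteq\mathcal G$.

Finally, suppose that a causal controller guarantees $\|(x(k),u(k))\|_{\mathcal Z}\le\beta$ for some $\beta>0$. The states it can reach, divided by $\beta$, form an RCI set for the scaling $\alpha/\beta$. Hence $\alpha/\beta\le\alpha^\ast$. ∎

*Proof of Lem. 3.* By John's theorem, there is a Euclidean norm with $|z|_{\rm e}\le\|z\|_{\mathcal Z}\le\sqrt N\,|z|_{\rm e}$. Let $|z|_Q^2$ be the infimum of $\sum_k|z_k|_{\rm e}^2$ over all undisturbed state-input trajectories with $z_0=z$. By stabilizability, this is a finite, positive definite quadratic form.

Let $Fz$ be the pair with state component $[A\ \,B]z$ that is $Q$-orthogonal to $\mathcal L$. Extend both inner products to Hermitian forms on $\mathbb C^N$, linear in the first argument. The Riccati equation then reads
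$$(z,z')_Q=(z,z')_{\rm e}+(Fz,Fz')_Q. \tag{21}$$
In particular, $F$ is a contraction in $|\cdot|_Q$, and its eigenvalues have modulus less than one.

Choose a $Q$-orthonormal Schur basis $v_1,\dots,v_N$ with
$$Fv_j=\lambda_jv_j+\sum_{i<j}t_{ij}v_i,\qquad|\lambda_1|\le\dots\le|\lambda_N|.$$
Put $\gamma_j:=1-|\lambda_j|^2$, so that $\gamma_j/2\le1-|\lambda_j|\le\gamma_j$. Equation (21) gives $|v_j|_{\rm e}^2\le\gamma_j$. For $i<j$, the submatrix $T=\begin{pmatrix}\lambda_i&t_{ij}\\0&\lambda_j\end{pmatrix}$ is a contraction, and therefore
$$\gamma_i\gamma_j-|t_{ij}|^2=\det(I-T^HT)\ge0. \tag{22}$$
The new coordinates of $z$ are $y_j:=\sqrt{\gamma_j}\,(z,v_j)_Q$. They satisfy $|z|_{\rm e}\le\sum_j|y_j|$ and, by (22),
$$\big|\sqrt{\gamma_j}\,(z,Fv_j)_Q-\bar\lambda_j\,y_j\big|\le\gamma_j\sum_{i<j}|y_i|. \tag{23}$$

Statement (i). In the new coordinates, $F$ is upper triangular with diagonal entries $\lambda_i$. Its entries above the diagonal are $\sqrt{\gamma_i/\gamma_j}\,t_{ij}$, of modulus at most $\gamma_i$. Take $O_{ii}:=\lambda_i/|\lambda_i|$, or $O_{ii}:=1$ if $\lambda_i=0$. All entries of $M=\Gamma^{-1}(F-O)$ then have modulus at most one.

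Statement (ii). Let $\mathcal S:=\{y\mid|y_i|\le a_i\text{ for all }i\}$, where $a_i:=2+2\sum_{j>i}a_j$. The $i$-th coordinate of a point of $F\mathcal S\oplus\Gamma\mathbb B$ has modulus at most $|\lambda_i|a_i+\gamma_ia_i/2\le a_i$.

Statement (iii). For $b\in\mathcal L$, we have $(b,Fv_j)_Q=0$. By (23), its coordinates satisfy $|\lambda_j||b_j|\le\gamma_j\sum_{i<j}|b_i|$. Adding $(1-|\lambda_j|)|b_j|\le\gamma_j|b_j|$ gives $|b_j|\le\gamma_j\sum_i|b_i|$.

Statement (iv). Let $\eta_j$ be the maximum of $|y_j|$ over $\mathcal G$. For $z\in\mathcal G$, there is a $z^+\in\mathcal G$ with $z^+-Fz\in\mathcal L$. By (21),
$$(z,v_j)_Q=(z,v_j)_{\rm e}+(z^+,Fv_j)_Q.$$
Multiplying by $\sqrt{\gamma_j}$ and applying (23) to $z^+$ yields
$$\eta_j\le\gamma_j+|\lambda_j|\eta_j+\gamma_j\sum_{i<j}\eta_i.$$
Hence $\eta_j\le2+2\sum_{i<j}\eta_i$, and so $\mathcal G\subseteq C\mathbb B$.

Conversely, the real points of $\mathcal S$ form an $F$-invariant subset of $C\mathcal Z$. After division by $C$, this subset satisfies (3) for $\alpha=0$ and thus lies in $\mathcal G$. Since $\mathbb B\subseteq\mathcal S$, we obtain $\|z\|_{\mathcal G}\le C|z|$.

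Statement (v). Relation (3) gives $F\mathcal K\oplus\mathcal W\subseteq\mathcal K\oplus\mathcal L$. Since $\mathcal W\subseteq\mathcal K\subseteq C\mathbb B$ and $\|F\|\le C$, we may replace $\mathcal L$ by $\mathcal U:=\mathcal L\cap C\mathbb B$. By (iii), $\mathcal U\subseteq C\,\Gamma\mathbb B$. With (i), it follows that
$$O\mathcal K\oplus\mathcal W\subseteq\mathcal K\oplus C\,\Gamma\mathbb B.$$
Evaluate the support functions of both sides at $e^{\mathrm i\vartheta}$ times the $j$-th unit vector, and average over $\vartheta$. The contributions of $O\mathcal K$ and $\mathcal K$ cancel. By symmetry of $\mathcal W$, its contribution is at least $2|w_j|/\pi$ for every $w\in\mathcal W$. Hence $|w_j|\le C\gamma_j$. ∎
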